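# Sound Planning in Latent World Models Needs Memory or Exponentially Many Bits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

World models for fully observable environments often encode each state on its own, learn Markov dynamics over the codes, and search for a policy that reads those codes. We determine how large such a model must be, in the worst case, for this search to be sound. Soundness asks only that the model never misranks two of its own policies by more than $\varepsilon$, and that one of these policies is $\varepsilon$-optimal. For horizon $H$, $A$ actions and $\varepsilon$ polynomially small in $H$, the answer is $(A/\varepsilon)^{\Theta(H)}$ latent *bits*. The number of latent states is therefore doubly exponential in the horizon. The upper bound is independent of the real state space, and the lower bound holds for every training objective. A recurrent encoder never needs more than $2H\log_2 A$ bits. We also construct environments in which $O(\log(1/\varepsilon))$ recurrent bits suffice, while every sound memoryless model must reconstruct $(1/\varepsilon)^{\Omega(H)}$ bits of the state, none of which affects the optimal values.

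## KEYWORDS

Reinforcement learning, World models, Value equivalence, State abstraction

## 1 INTRODUCTION

A *latent world model* replaces an environment by a smaller Markov decision process (MDP) in which policies can be compared without further interaction. When the environment is fully observable, it is natural to compute the latent state from the current observation alone. DeepMDPs [9], Wasserstein auto-encoded MDPs [6] and the *Optimal Transport MDPs* (OT-MDPs) of Röpke et al. [17] all make this choice.

OT-MDPs pursue two goals. They seek a compact representation, by replacing reconstruction with a cost such as *value equivalence*. They also seek a model in which direct search over latent policies is sound. Röpke et al. justify this search when the local losses vanish, in which case the model is an exact bisimulation. This leaves open whether the two goals are compatible. Search only has to compare policies, which appears to demand far less than bisimulation.

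We show that, in the worst case, no cost function reconciles the two goals. The difficulty is circular. Whatever the encoder stores to help the model predict is also available to the policy, and the model must then predict that as well. Our main result, Theorem 4.2, shows that this circularity costs $(A/\varepsilon)^{\Theta(H)}$ bits. For the lower bound, we construct an environment in which the circularity multiplies the required number of bits at every stage (Theorem 5.1). The same environment has a recurrent model with polynomially many states, so memory can give a doubly exponential saving even under full observability. For the upper bound, we give every MDP a deterministic memoryless model that is value equivalent for all of its own policies at once (Theorem 6.1).

## 2 RELATED WORK

**Guarantees from local losses.** Small reward and transition losses imply accurate values for the data-collection policy [6, 9, 17], and safe improvement near that policy [5]. These are sufficient conditions on a given model. We study which models exist, regardless of how they are trained.

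**Value equivalence and ranking.** Grimm et al. [10, 11] require a model to match Bellman updates or values for a class of policies specified on the real states. Here the class depends on the encoder and grows with it. If only the model's *optimal* policy has to be good, rounding the optimal action values already gives a small abstraction [1, 13, 16]. Such an abstraction need not be reliable for the other policies that a search compares. Our ranking condition is an approximate analogue, for world models, of the unhackability of Skalse et al. [18]. Ariq and Ahmad [3] study ranking guarantees for models that share the real state space.

**Abstraction and memory.** It is well known that abstraction can destroy the Markov property [2, 4], and that histories restore it [19]. Recurrent world models are also common in practice [12]. Delimpaltadakis and Gleizer [7] give rate–distortion limits on the size of finite abstractions of dynamical systems. We are not aware of earlier work that determines the worst-case size of a model that ranks its own policies, or the saving that memory brings to this task.

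**Techniques.** Our final counting step is the standard lower bound for the index problem [15]. That a variable must carry the information common to two others in order to make them independent goes back to Wyner [20]. The upper bound stores sampled successors, as in sparse sampling [14]. As in weak regularity [8], it requires accuracy on average for each test function separately.

## 3 BACKGROUND

### 3.1 Markov Decision Processes

We consider episodic MDPs $\mathcal M$ with time steps $t=0,\dots,H-1$, finite state sets $\mathcal S_t$, an initial distribution, $A\ge2$ actions, a transition function $\mathbf P$ and rewards $\mathcal R(s,a)\in[0,1]$. We write $J(\pi)$ for the expected total reward of a policy and $J^*$ for its maximum. Throughout, $0<\varepsilon\le1$ and $[m]=\{1,\dots,m\}$.

### 3.2 Latent World Models

A *world model* consists of an encoder $\phi$ and a latent MDP $\overline{\mathcal M}$. The latter has the same actions and horizon as $\mathcal M$, standard Borel state spaces $\mathcal Z_t$, transitions $\overline{\mathbf P}$ and bounded rewards $\overline{\mathcal R}$. Its *width* is $\max_t\log_2|\mathcal Z_t|$, the number of bits in a latent state.

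The encoder is *memoryless* if $z_t\sim\phi_t(\cdot\mid s_t)$, with fresh randomness at each step. This includes deterministic encoders such as those of OT-MDPs. It is *recurrent* if $z_t=\phi_t(z_{t-1},a_{t-1},s_t)$.

A *latent policy* $\bar\pi$ draws $a_t\sim\bar\pi_t(\cdot\mid z_t)$. It has a real return $J(\bar\pi)$, obtained by running it in $\mathcal M$ through the encoder, and a predicted return $\bar J(\bar\pi)$ in $\overline{\mathcal M}$.

### 3.3 Two Elementary Facts

For $y\in\{\pm1\}$ and $g,g'\in[-1,1]$,

$$1-yg'\le(1-yg)+(1-gg'), \tag{1}$$

because the difference between the two sides is $(1-yg)(1+yg')\ge0$.

**Lemma 3.1.** *Let $X$ be uniform on $\{\pm1\}^d$, and let $Z$ be a random variable. Suppose that functions $g_x(Z)\in[-1,1]$ satisfy $\frac1d\sum_x(1-\mathbb E[X(x)g_x(Z)])\le2q$. Then some function of $Z$ recovers $X$ up to an expected fraction $q$ of its entries. If $q\le1/10$, the mutual information between $X$ and $Z$ is at least $d/2$ bits.*

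*Proof.* Guessing $X(x)=+1$ with probability $(1+g_x)/2$ has average error at most $q$, and the most likely value given $Z$ does no worse. Let $h_2$ be the binary entropy. Independence of the entries, Fano's inequality and concavity bound the information below by $d(1-h_2(1/10))>d/2$. □

## 4 SOUND WORLD MODELS

In this section, we formalise what policy search needs from a model and state the main result. We then show that this requirement forces an approximate Markov property on the real latent process.

### 4.1 Problem Formulation

**Property 4.1 (Soundness).** *A world model is $\varepsilon$-sound if:*

- *(S1) for all latent policies, $\bar J(\bar\pi')\ge\bar J(\bar\pi)$ implies $J(\bar\pi')\ge J(\bar\pi)-\varepsilon$;*
- *(S2) some latent policy has $J(\bar\pi)\ge J^*-\varepsilon$.*

*It is $\varepsilon$-accurate if (S2) holds and $|J(\bar\pi)-\bar J(\bar\pi)|\le\varepsilon/2$ for every latent policy.*

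Condition (S1) says that an update accepted by the model loses at most $\varepsilon$ in the environment. Condition (S2) excludes encoders that are too coarse to solve the task. Accuracy implies soundness. We prove our lower bounds for sound models and our upper bounds for accurate ones.

**Theorem 4.2.** *Let $B(H,A,\varepsilon)$ be the least width at which every MDP with horizon $H$ and $A$ actions has an $\varepsilon$-sound memoryless world model. For $H\ge15$, $A\ge6$ and $\varepsilon\le H^{-32}$,*

$$B(H,A,\varepsilon)=(A/\varepsilon)^{\Theta(H)}. \tag{2}$$

*For $H^{-32}<\varepsilon\le10^{-5}$, it lies between $A^{\Omega(H)}$ and $(AH)^{O(H)}$. With a recurrent encoder, width $2H\log_2A$ suffices for every $\varepsilon$.*

All implied constants are absolute, and we have not optimised the exponent $32$. The proof is assembled in Section 6.3.

### 4.2 What Ranking Forces

We say that an MDP *has exits* if it has an absorbing state $\bot$ without reward, and two actions $\mathsf{stop}_0$ and $\mathsf{stop}_1$. From every other state, these lead to $\bot$ with rewards $0$ and $1/2$, respectively. A *neutral run* is a fixed action sequence $(c_t)$ that collects no reward and avoids $\bot$.

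**Lemma 4.3.** *Consider an MDP with exits and a world model satisfying (S1). Take all probabilities along a neutral run. Fix times $t_0<t_1<t_2$, and random variables $F=F(z_{t_0})$ and $G=G(z_{t_2})$ with values in $[-1,1]$.*

*Let $\widehat E=\{z_t\in D_t\text{ for all }t\le t_2\}$ for some measurable sets $D_t$. Let $E$ be an event with $\Pr(E)=p>0$ and $\Pr(E\triangle\widehat E)\le\zeta$. With the subscript $E$ denoting conditioning on $E$,*

$$\Big|\mathbb E_E\big[\operatorname{Cov}_E(F,G\mid z_{t_1})\big]\Big|\le\sqrt{32(2\varepsilon+\zeta)/p}. \tag{3}$$

The left-hand side is the change in $\mathbb E_E[FG]$ when either factor is replaced by its conditional mean given $z_{t_1}$ and $E$. The proof uses a single property of the model: its preferred action at a latent state does not depend on how that state was reached.

*Proof.* Put $f=(1+G)/2$. For $\theta\in[0,1]$, let $\mathsf{exit}(\theta)$ play $\mathsf{stop}_1$ with probability $\theta$ and $\mathsf{stop}_0$ otherwise. Given $h:\mathcal Z_{t_0}\to[0,1]$ and $k:\mathcal Z_{t_1}\to\{0,1\}$, define a latent policy $\bar\pi_{\theta,h,k}$ by the first applicable rule below.

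1. At a time $t\le t_2$ with $z_t\notin D_t$, play $\mathsf{exit}(\theta)$.
2. At time $t_0$, play $c_{t_0}$ with probability $h(z_{t_0})$, and otherwise $\mathsf{exit}(\theta)$.
3. At time $t_1$, play $c_{t_1}$ if $k(z_{t_1})=1$, and otherwise $\mathsf{exit}(\theta)$.
4. At time $t_2$, play $\mathsf{exit}(f(z_{t_2}))$.
5. At any other time, play $c_t$.

This policy follows the neutral run until it exits, so

$$J(\bar\pi_{\theta,h,k})=\tfrac12\theta+\tfrac12\,\mathbb E\big[\mathbf 1_{\widehat E}\,h\,k\,(f-\theta)\big].$$

Its behaviour after $t_1$ depends on neither $h$ nor $k$. Hence neither do the model's action values at time $t_1$. Set $k_\theta(z)=1$ if these values weakly prefer $c_{t_1}$ to $\mathsf{exit}(\theta)$ at $z$, and $k_\theta(z)=0$ otherwise. Then $\bar J(\bar\pi_{\theta,h,k_\theta})\ge\bar J(\bar\pi_{\theta,h,k})$ for all $h$ and $k$. Applying (S1) and replacing $\widehat E$ by $E$ gives

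$$\mathbb E_E\big[h\,(k-k_\theta)(f-\theta)\big]\le\Delta:=(2\varepsilon+\zeta)/p. \tag{4}$$

Let $w=\mathbb E_E[h\mid z_{t_1}]$ and $\mu=\mathbb E_E[hf\mid z_{t_1}]/w$, with $\mu=0$ where $w=0$. Taking $k=\mathbf 1\{\mu>\theta\}$ in Eq. (4) yields

$$\mathbb E_E\big[w\,|\mu-\theta|\,\mathbf 1\{k_\theta\ne\mathbf 1\{\mu>\theta\}\}\big]\le\Delta .$$

Define $\rho(z)=\int_0^1k_\theta(z)\,d\theta$, which does not depend on $h$. For fixed $z$, the two indicators differ on a set of $\theta$ of measure at least $|\mu-\rho|$. The integral of $|\mu-\theta|$ over such a set is at least $(\mu-\rho)^2/4$. Integrating over $\theta$ therefore gives $\mathbb E_E[w(\mu-\rho)^2]\le4\Delta$.

Apply this to $h_\pm=(1\pm F)/2$, obtaining $w_\pm$ and $\mu_\pm$ with $w_++w_-=1$. The conditional covariance equals $4w_+w_-(\mu_+-\mu_-)$. Since $w_+w_-\le1/4$, its square is at most

$$4w_+w_-(\mu_+-\mu_-)^2\le4\big(w_+(\mu_+-\rho)^2+w_-(\mu_--\rho)^2\big).$$

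The right-hand side has mean at most $32\Delta$, and Eq. (3) follows from the Cauchy–Schwarz inequality. □

## 5 THE PROBLEM WITH MEMORYLESS ENCODERS

In this section, we give two lower bounds. The first separates memoryless from recurrent models on a single environment. The second applies at constant accuracy.

### 5.1 The Cascade MDP

Fix $m\ge2$ and $n\ge1$, and let $T=2n+2$. A *table of level $j$* is a function $X:[m]^j\to\{\pm1\}$. A table of level $0$ is a single bit. A table of level $j+1$ consists of $m$ *blocks* $X(i,\cdot)$ of level $j$.

**Stages.** An episode of $\mathcal M_{m,n}$ has stages $0,\dots,T$. Each stage is *active* or *frozen*. An active stage holds a table $X$ and an *index* $I\in[m]$. Stage $0$ holds a uniform bit and an independent uniform index. The process then has three phases.

1. *Growth.* After an active stage $j\le n$ holding $(X,I)$, the process freezes with probability $1/(n-j+1)$, or with probability $0$ if $j=0$. Otherwise, stage $j+1$ holds a fresh uniform index and a table of level $j+1$. Block $I$ of this table is $X$, and its other blocks are fresh and uniform.
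2. *Waiting.* Let $K$ be the last stage before freezing, so that $K$ is uniform on $[n]$. Stages $K+1,\dots,T-K-1$ are frozen, and their states retain $K$ and the pair held at stage $K$. Stage $T-K$ is active and holds that same pair.
3. *Descent.* Each later stage draws a fresh uniform index and keeps the corresponding block of the previous table.

For $j\le n$, stages $j$ and $T-j$ are thus active exactly when $j\le K$. Given that they are active, each holds a uniform pair $(X,I)$ of level $j$.

**Symbols.** Each stage lasts three time steps, so $H=6n+9$. The state consists of the data of the current stage and a *symbol* $u_t\in\{+1,-1,*\}$. Frozen stages always show $*$. An active stage shows independent $\pm1$ coins of mean $I/m$ at its first and third steps. At its middle step, it shows $X$ if the level is $0$, and $+1$ otherwise.

**Actions.** There are six actions. Three of them guess the current symbol, with reward $1$ if correct and $0$ otherwise. One, $\mathsf{pass}$, has reward $0$. These four do not affect the process. The other two are the exits.

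The task is easy: reading the current symbol achieves $J^*=H$. The optimal action values depend only on the time and that symbol.

### 5.2 The Separation

**Theorem 5.1.** *The following hold for $\mathcal M_{m,n}$.*

1. *There is an $\varepsilon$-accurate recurrent world model with $O(nm^4/\varepsilon^2)$ latent states per time step.*
2. *Consider any $\varepsilon$-sound memoryless world model, and condition on stage $n$ being active. The latent state at the middle step of that stage determines the $m^n$ entries of the table, up to an expected fraction $152\,m^2n^3\varepsilon^{1/4}$ of errors.*

*In particular, if $\varepsilon\le(1520\,m^2n^3)^{-4}$, then recurrent width $O(\log(1/\varepsilon))$ suffices, whereas memoryless width at least $m^n/2$ is necessary.*

The proof is in Appendix A. Its idea is as follows. The bits at stages $0$ and $T$ are correlated, so by Lemma 4.3 the latent states at stages $1$ and $T-1$ must account for their correlation. A memoryless encoder at stage $1$ cannot tell which of its $m$ entries came from stage $0$, so it must store all of them. A policy can then read these entries at stages $1$ and $T-1$. This creates a new correlation, which stages $2$ and $T-2$ must account for, and so on. The chance that the original bit survives a trip through level $j$ is only $m^{-j}$. Yet every constraint in this cascade is tested with probability $1/(nm^2)$.

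The bound concerns mutual information, so it also applies to continuous latent spaces. Short stacks of frames do not avoid it either.

**Corollary 5.2.** *For every $w\ge1$, there is an MDP with horizon $w(6n+9)$ for which part 2 of Theorem 5.1 holds for all encoders that read the last $w$ states.*

*Proof.* Repeat every state of $\mathcal M_{m,n}$ for $w$ steps, and reward guesses only at the last repetition. At these times, the window is a function of the current state. Appendix A uses the latent states only at these times, and Lemma 4.3 makes no use of memorylessness. Each group of $w$ steps still pays $1$ for a correct guess and at most $1/2$ otherwise. The proof therefore applies unchanged. □

### 5.3 Constant Accuracy

When actions control the dynamics, exponential width is necessary even at constant accuracy.

**Theorem 5.3.** *For $m\ge2$ and $n\ge1$, there is an MDP with $m+4$ actions, horizon $2n+2$, deterministic transitions and returns in $[0,2]$, in which every $10^{-5}$-sound memoryless world model has width at least $m^n/2$.*

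*Proof.* The initial state holds a uniform table $X:\mathbb Z_m^n\to\{\pm1\}$ and an independent fair bit that says whether the table is *locked*. The actions are $m$ shifts, two guesses and the two exits. At times $i$ and $n+i$, for $i\in[n]$, shift $c$ replaces an unlocked table by $X(\cdot+ce_i)$, where $e_i$ is the $i$th unit vector. At times $0$ and $2n+1$, a correct guess of the current entry $X(0)$ pays $1$. In all other cases, shifts and guesses have no effect. The lock is omitted from the state at time $2n+1$.

Let $\varepsilon=10^{-5}$. The return is $2$ if both guesses are correct, and at most $3/2$ otherwise. The policy in (S2) therefore fails with probability at most $2\varepsilon$. Hence some $\pm1$-valued $F(z_0)$ decodes $X(0)$ with error at most $2\varepsilon$. Conditioning on a locked table, some $\pm1$-valued $G(z_{2n+1})$ decodes $X(0)$ from a uniform final table with error at most $4\varepsilon$.

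Fix $x\in\mathbb Z_m^n$, and take the neutral run that shifts by $x$ and then by $-x$. It restores the initial table, so $1-\mathbb E[FG]\le12\varepsilon$. Put $g_x=\mathbb E[F\mid z_{n+1}]$. Lemma 4.3, with $p=1$ and $\zeta=0$, gives $1-\mathbb E[g_xG]\le12\varepsilon+8\sqrt\varepsilon$. Let $y$ be the initial entry $X(0)$. By Eq. (1),

$$1-\mathbb E[yg_x]\le20\varepsilon+8\sqrt\varepsilon\le28\sqrt\varepsilon .$$

Conditioning on an unlocked table at most doubles this quantity. Under this conditioning, the table $X'$ at time $n+1$ is uniform and $y=X'(-x)$. As the encoder is memoryless, the law of $(X',z_{n+1})$ is the same for every $x$. Lemma 3.1 now applies with $q=28\sqrt\varepsilon<1/10$. □

## 6 CONSTRUCTING SOUND MODELS

In this section, we show that no environment is substantially harder than those of Section 5.

### 6.1 Memoryless Encoders

We build the encoder backwards in time. A state is represented by its rounded rewards and, for each action, a short list of sampled successor codes. The model moves to a uniformly chosen member of that list. States of large probability keep their own code, which allows one fixed choice of lists to work for all latent policies.

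**Theorem 6.1.** *Every MDP has an $\varepsilon$-accurate world model with a deterministic memoryless encoder and width at most $2(2AM)^H$, where $M=O\big(H^5\varepsilon^{-2}\log(AH/\varepsilon)\big)$. Moreover, for every real policy $\pi$, latent policy $\bar\pi$ and time $t$, the real and latent value functions satisfy*

$$\mathbb E_\pi\big|V_t^{\bar\pi}(s_t)-\overline V_t^{\bar\pi}(\phi_t(s_t))\big|\le\varepsilon/2. \tag{5}$$

The proof is in Appendix B. Eq. (5) bounds the value-equivalence cost of OT-MDPs for all latent policies at once. It does so without making their local transition loss small. That loss is a total variation distance, and it is close to $1$ whenever the true successor law is spread over far more codes than the list contains.

### 6.2 Recurrent Encoders

The following is an instance of the standard information-state construction [19].

**Proposition 6.2.** *Every MDP has a recurrent world model of width at most $2H\log_2A$ that predicts the return of every latent policy exactly and admits an optimal latent policy.*

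*Proof.* Fix a deterministic optimal policy, and let $o_t$ be its action at $s_t$. Set $z_t=(o_0,a_0,\dots,a_{t-1},o_t)$. The action probabilities of a latent policy cancel in Bayes' rule, so the law of $s_t$ given $z_t$ does not depend on that policy. Averaging rewards and transitions under this law gives an exact latent MDP. The latent policy that plays $o_t$ is optimal. □

### 6.3 Combining the Bounds

*Proof of Theorem 4.2.* Theorem 6.1 gives $B\le(AH/\varepsilon)^{O(H)}$, which yields both upper bounds. Proposition 6.2 gives the recurrent bound.

The lower-bound proofs are unaffected by duplicating actions or by appending steps without reward. Theorem 5.3 thus gives $B\ge\frac12(A-4)^{\lfloor H/2\rfloor-1}=A^{\Omega(H)}$ whenever $\varepsilon\le10^{-5}$.

For $\varepsilon\le H^{-32}$, take $n=\lfloor(H-9)/6\rfloor$ and $m=\lfloor\varepsilon^{-1/16}\rfloor$. Then $m^2\le\varepsilon^{-1/8}$ and $1520\,n^3\le H^4\le\varepsilon^{-1/8}$. Theorem 5.1 therefore gives $B\ge m^n/2=(1/\varepsilon)^{\Omega(H)}$. The geometric mean of the two lower bounds is $(A/\varepsilon)^{\Omega(H)}$. □

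## 7 CONCLUSION

We determined the worst-case width of a memoryless world model that can rank its own policies. A better cost function cannot reduce this width, and in some environments soundness itself forces reconstruction. A recurrent encoder removes the exponential dependence on the horizon, which gives a reason to use memory even under full observability.

These are worst-case existence results, and they do not address how models are learned. The lower bounds concern one fixed model that compares its latent policies. They do not cover models that are refitted after each policy update, or that only have to identify an optimum. For constant $A$ and $\varepsilon$, it remains open where the width lies between $2^{\Omega(H)}$ and $H^{O(H)}$.

## A PROOF OF THEOREM 5.1

### A.1 The Recurrent Model

Given $K$ and all the indices, the table at stage $K$ is uniform. The bits at stages $0$ and $T$ are the same entry of this table exactly when stages $j$ and $T-j$ have equal indices for every $j<K$. Otherwise, they are independent.

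Let $L$ be the least integer with $m^L\ge4/\varepsilon$. Define an *ideal process* of symbols and indices by changing only this rule: the last bit copies the first if the indices agree for every $j<\min(K,L)$, and is fresh otherwise. The real and ideal processes can be coupled so that they differ only in the last bit, and do so with probability at most $m^{-L}$.

The encoder maps $\bot$ to itself. In all other states, it stores:

- the current symbol and, in an active stage, the current index;
- the first bit, once it has been shown;
- $K$ and the index of stage $K$, once the process has frozen;
- the indices seen so far at levels below $L$.

This record can be updated recurrently. At each time, it takes $O(nm^{2L+2})=O(nm^4/\varepsilon^2)$ values. Under the ideal process, it determines the law of the next symbol and index given the past, so it is a Markov chain. Let $\overline{\mathcal M}$ follow this chain, with the same rewards and exits as the environment.

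Run any latent policy in both processes with common randomness. The last bit is shown at the penultimate step, so it can change the return by at most $2$. Thus $|J-\bar J|\le2m^{-L}\le\varepsilon/2$. Guessing the stored symbol is optimal, which gives (S2).

### A.2 The Memoryless Lower Bound

Fix an $\varepsilon$-sound memoryless model. We may assume that $\varepsilon n\le1$, since the claim is otherwise empty. Probabilities refer to the neutral run that always passes. We write $Z_r$ for the latent state at the middle step of stage $r$.

**Step 1: the symbols can be decoded.** A step pays $1$ for a correct guess and at most $1/2$ otherwise. Under the policy in (S2), the expected number of steps without a correct guess is therefore at most $2\varepsilon$. Sample that policy's actions along the neutral run, ignoring any exits. This agrees with its real run until the first exit, so it makes at least as many correct guesses. Let $\hat u_t(z_t)$ be the most likely symbol given $z_t$. It follows that

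$$\sum_t\Pr(\hat u_t\ne u_t)\le2\varepsilon. \tag{6}$$

Whenever a decoded symbol is used as a number, we read $*$ as $+1$.

**Step 2: the indices can be decoded.** Fix a stage $r\ne n+1$, and let $E$ be the event that it is active. Then $\Pr(E)\ge1/n$. Given $E$ and the pair $(X,I)$ of that stage, its two coins $C,C'$ and the latent state $Z_r$ are independent. Hence

$$\operatorname{Cov}_E(C,C'\mid Z_r)=\operatorname{Var}_E(I/m\mid Z_r).$$

Apply Lemma 4.3 to the three steps of the stage, with $F$ and $G$ the decoded coins. Let $\widehat E$ be the event that the decoded middle symbol is not $*$, so that $\zeta=2\varepsilon$ is valid. Replacing $F,G$ by $C,C'$ changes the mean conditional covariance by at most

$$4\Pr(F\ne C\mid E)+4\Pr(G\ne C'\mid E)\le8\varepsilon n .$$

Therefore

$$\mathbb E_E\big[\operatorname{Var}_E(I/m\mid Z_r)\big]\le\sqrt{128\varepsilon n}+8\varepsilon n\le20\sqrt{\varepsilon n}.$$

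Let $\hat I_r(Z_r)$ be an integer nearest to $\mathbb E_E[I\mid Z_r]$. By Chebyshev's inequality,

$$\Pr(\text{stage }r\text{ is active and }\hat I_r\ne I)\le80\,m^2\sqrt{\varepsilon n}. \tag{7}$$

**Step 3: the test events.** For $0\le j<n$ and $i\in[m]$, define

$$E_{j,i}=\{K=j+1,\text{ and stages }j\text{ and }T-j\text{ both have index }i\}.$$

This event has probability $1/(nm^2)$. Let $\widehat E_{j,i}$ require that $\hat I_j=\hat I_{T-j}=i$, that the decoded middle symbol of stage $j+1$ is not $*$, and that the one of stage $j+2$ is $*$. By Eqs. (6) and (7), the two events differ with probability at most $2\varepsilon+160\,m^2\sqrt{\varepsilon n}$.

Lemma 4.3 thus applies to $E_{j,i}$ whenever $t_2$ is the middle step of stage $T-j$. Its bound is at most

$$\big(32\cdot164\,m^2\sqrt{\varepsilon n}\cdot nm^2\big)^{1/2}\le\kappa:=73\,m^2n\,\varepsilon^{1/4}. \tag{8}$$

**Step 4: the induction.** Let $\mathbb E_j$ denote expectation in the following experiment. Draw a uniform pair $(X,I)$ of level $j$. Encode it, independently, as the middle state of stage $j$ and as the middle state of stage $T-j$. This produces $Z_j$ and $Z_{T-j}$.

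For each $x\in[m]^j$, we construct functions $\ell_x(Z_j)$ and $r_x(Z_{T-j})$ with values in $[-1,1]$. We track how much they disagree with each other and with the table:

$$\delta_j=m^{-j}\sum_x\big(1-\mathbb E_j[\ell_xr_x]\big),\qquad \eta_j=m^{-j}\sum_x\big(1-\mathbb E_j[\ell_xX(x)]\big).$$

At level $0$, take the decoded middle symbols of stages $0$ and $T$. Both stages are always active and hold uniform pairs, so Eq. (6) gives $\delta_0,\eta_0\le4\varepsilon$.

Suppose that level $j<n$ has been constructed. Fix $i$ and $x$, and let $E=E_{j,i}$. On $E$, stages $j+1$ and $T-j-1$ hold the same uniform pair of level $j+1$. Stages $j$ and $T-j$ both hold block $i$ of its table, together with the index $i$. Because the encoder is memoryless, two facts hold conditionally on $E$:

- stages $j$ and $T-j$ realise the level-$j$ experiment, conditioned on $I=i$;
- stages $j+1$ and $T-j-1$ realise the level-$(j+1)$ experiment, whatever the value of $i$.

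Define

$$\ell_{ix}=\mathbb E_E[\ell_x\mid Z_{j+1}],\qquad r_{ix}=\mathbb E_E[r_x\mid Z_{T-j-1}].$$

Apply Lemma 4.3 to the middle steps of stages $(j,\,j+1,\,T-j)$, and then to those of stages $(j+1,\,T-j-1,\,T-j)$. This gives

$$\mathbb E_E[\ell_xr_x]\le\mathbb E_E[\ell_{ix}r_x]+\kappa\le\mathbb E_E[\ell_{ix}r_{ix}]+2\kappa .$$

Averaging over $i$ and $x$, we obtain

$$\delta_{j+1}\le\delta_j+2\kappa. \tag{9}$$

Next, the definition of $\ell_{ix}$ and the inequality $1-v^2\le2(1-|v|)$ give

$$1-\mathbb E_E[\ell_x\ell_{ix}]=1-\mathbb E_E[\ell_{ix}^2]\le2\big(1-\mathbb E_E|\ell_{ix}|\big)\le2\big(1-\mathbb E_E[\ell_{ix}r_{ix}]\big).$$

On $E$, entry $x$ of the level-$j$ table is entry $(i,x)$ of the level-$(j+1)$ table. Apply Eq. (1) with $y$ equal to this entry, $g=\ell_x$ and $g'=\ell_{ix}$. Averaging over $i$ and $x$, we obtain

$$\eta_{j+1}\le\eta_j+2\delta_{j+1}. \tag{10}$$

**Step 5: counting.** Eq. (9) gives $\delta_j\le4\varepsilon+2j\kappa$. By Eqs. (8) and (10),

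$$\eta_n\le(8n+4)\varepsilon+2n(n+1)\kappa\le12n\varepsilon+4n^2\kappa\le304\,m^2n^3\varepsilon^{1/4}.$$

Lemma 3.1, with $q=152\,m^2n^3\varepsilon^{1/4}$, proves part 2. If $\varepsilon\le(1520\,m^2n^3)^{-4}$, then $q\le1/10$, so the width is at least $m^n/2$. The same condition implies $nm^4\le1/\varepsilon$, so the model of Section A.1 has width $O(\log(1/\varepsilon))$. □

## B PROOF OF THEOREM 6.1

Set

$$\eta=\frac{\varepsilon}{8H^2},\qquad\lambda=\frac{\eta}{2A^H},\qquad M=\Big\lceil\frac{\ln(2A/\lambda)}{2\eta^2}\Big\rceil .$$

Let $\Gamma$ be the set of multiples of $\eta$ in $[0,1]$, so that $|\Gamma|\le2/\eta$. Let $\xi_t$ be the law of $s_t$ under uniformly random actions. Under any policy, the law of $s_t$ is at most $A^H\xi_t$.

**Construction.** Let $\mathcal Z_H$ be a single point. Suppose that $\phi_{t+1}$ has been defined, and put $N=|\mathcal Z_{t+1}|$. Write $\nu_{s,a}$ for the law of $\phi_{t+1}(s')$ when $s'\sim\mathbf P(\cdot\mid s,a)$. Call $s\in\mathcal S_t$ *heavy* if

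$$\xi_t(s)>\tau:=\frac{\lambda^2}{N\ln(2/\eta)} .$$

A heavy state receives its own code, with the exact rewards and with transition laws $\nu_{s,a}$. For every other state and every action, draw $M$ samples from $\nu_{s,a}$, all independently. The code of that state consists of these $A$ lists and its $A$ rewards rounded down to $\Gamma$. From such a code, the model pays the stored reward and moves to a uniform member of the list for the chosen action. Finally, the initial latent law is the image of the real one under $\phi_0$.

**Fixing the samples.** For $f:\mathcal Z_{t+1}\to[0,1]$, define

$$d(s,f)=\max_a\Big|\sum_{z'}\big(\nu_{s,a}(z')-\overline{\mathbf P}(z'\mid\phi_t(s),a)\big)f(z')\Big| .$$

This is zero at heavy states. For a fixed $f$ and any other state, Hoeffding's inequality gives $\Pr(d(s,f)>\eta)\le2Ae^{-2M\eta^2}\le\lambda$. These events are independent across states, and $\sum\xi_t(s)^2\le\tau$ over the states that are not heavy. A second application of Hoeffding's inequality gives

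$$\Pr\big(\xi_t\{s:d(s,f)>\eta\}>2\lambda\big)\le e^{-2\lambda^2/\tau}=(2/\eta)^{-2N}.$$

At most $(2/\eta)^N$ functions take values in $\Gamma$. We can therefore fix the samples so that $\xi_t\{s:d(s,f)>\eta\}\le2\lambda$ for all of them. Under any policy, each such set then has probability at most $2\lambda A^H=\eta$. Rounding an arbitrary $f$ down to $\Gamma$ changes $d$ by at most $\eta$. Hence

$$\mathbb E_\pi\,d(s_t,f)\le3\eta\qquad\text{for every policy }\pi\text{ and every }f:\mathcal Z_{t+1}\to[0,1]. \tag{11}$$

This statement covers all real policies, so it remains valid however the earlier encoders are chosen.

**Accuracy.** Fix a latent policy $\bar\pi$, with model values $\overline V_t,\overline Q_t\in[0,H]$. Define the residual

$$e_t(s,a)=\mathcal R(s,a)+\sum_{z'}\nu_{s,a}(z')\overline V_{t+1}(z')-\overline Q_t(\phi_t(s),a).$$

Applying Eq. (11) to $\overline V_{t+1}/H$ shows that every policy $\pi$ satisfies

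$$\sum_t\mathbb E_\pi|e_t(s_t,a_t)|\le H(\eta+3H\eta)\le\varepsilon/2. \tag{12}$$

By telescoping, $V_t^{\bar\pi}(s)-\overline V_t(\phi_t(s))$ is the expected sum of the residuals from time $t$ onwards, when $\bar\pi$ is run from $s$. Apply Eq. (12) to the policy that follows $\pi$ before time $t$ and $\bar\pi$ afterwards. This proves Eq. (5). Taking $t=0$ gives $|J(\bar\pi)-\bar J(\bar\pi)|\le\varepsilon/2$.

Now let $\bar\pi$ be optimal at every state of the model, and let $\pi$ be optimal in $\mathcal M$. Telescoping along $\pi$ gives

$$J^*-\bar J(\bar\pi)=\sum_t\mathbb E_\pi\big[e_t(s_t,a_t)+\overline Q_t(z_t,a_t)-\overline V_t(z_t)\big]\le\varepsilon/2,$$

because $\overline Q_t\le\overline V_t$. Hence $J(\bar\pi)\ge J^*-\varepsilon$, which is (S2).

**Width.** There are at most $1/\tau$ heavy states. Since $\ln(2/\eta)\le\ln(2A/\lambda)\le M/3$,

$$|\mathcal Z_t|\le(2/\eta)^AN^{AM}+1/\tau\le2(eN)^{AM}.$$

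Thus $1+\ln|\mathcal Z_t|\le2AM\,(1+\ln|\mathcal Z_{t+1}|)$. Starting from $|\mathcal Z_H|=1$, we obtain $\log_2|\mathcal Z_t|\le2(2AM)^H$ for every $t$. □
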